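# On the deficiency of power divergence tests in dense multinomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests of uniformity of a multinomial distribution when both the number of cells $N$ and the mean cell frequency grow. Over a wide range of alternatives the power divergence tests then have relative efficiency one, and we ask how far their sample sizes differ. At a fixed or an intermediate significance level, the test with parameter $d$ needs about $N(d-1)(d-1-2s)/6$ more observations than the chi-square test. Here $s$ is the sum of cubes, divided by the sum of squares, of the changes that the alternative makes in the expected frequencies. For a large class of alternatives we also prove that no permutation invariant test improves, to this order, on the choice $d=1+s$.

**Keywords.** Deficiency, intermediate efficiency, chi-square statistic, log-likelihood ratio statistic, power divergence statistics, asymptotically complete class.

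**MSC (2020):** 62G10, 62G20, 60F10

## 1. Introduction

Suppose that $n$ independent observations fall into $N$ cells with probabilities $p_1,\dots,p_N$, and let $\eta_1,\dots,\eta_N$ be the cell frequencies. We work in the *dense model*

$$\lambda_n=n/N\to\infty,\qquad N/\log n\to\infty. \tag{1.1}$$

This includes every $N=N(n)$ that varies regularly with index in $(0,1)$. The hypothesis $H_0$: $p_m\equiv 1/N$ is tested against alternatives

$$p_m=\frac{1+\varepsilon_m}{N},\qquad \varepsilon=\varepsilon(n)=\frac1N\sum_{m=1}^N\varepsilon_m^2\to0. \tag{1.2}$$

For a sample of size $k$ we put $\lambda=k/N$, and call the test that rejects for large values of

$$S_k^f=\lambda\sum_{m=1}^N f(\eta_m/\lambda) \tag{1.3}$$

the *$f$-test*. The power divergence statistics (PDS) of Cressie and Read (1984) correspond to

$$f_d(u)=\frac{2[u^{d+1}-1-(d+1)(u-1)]}{d(d+1)},\qquad f_0(u)=2(u\log u-u+1), \tag{1.4}$$

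with $f_{-1}$ also defined by continuity. The values $d=1,0,-1/2$ give the chi-square, log-likelihood ratio and Freeman–Tukey tests.

Efficiency does little to separate these tests in the dense model. The Pitman efficiency of the chi-square test with respect to the log-likelihood ratio test is one, see Quine and Robinson (1985). Mirakhmedov (2022, Theorem 2.5) obtained the value one for the intermediate efficiency of the chi-square test with respect to the PDS tests, in a zone of alternatives where the level tends to zero and the power is non-degenerate. By Lemma 2.3 of that paper, the asymptotic correlation of a PDS with the chi-square statistic is $1-(d-1)^2/(6\lambda_n)+O(\lambda_n^{-2})$. A limit of ratios of sample sizes cannot detect so small a departure from one.

We therefore ask for the *difference* of the sample sizes, that is, the deficiency of Hodges and Lehmann (1970). The answer depends on the alternative through the single number

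$$s=s_n=\frac{\sum_m a_m^3}{\sum_m a_m^2},\qquad a_m=np_m-\lambda_n. \tag{1.5}$$

Relative to the chi-square test, the $f_d$-test costs $(d-1)(d-1-2s)/6$ observations per cell (Theorem 2.1). Thus the log-likelihood ratio test costs one sixth of an observation per cell when $s=0$, but it is the better test when $s<-1/2$. The cost is least at $d=1+s$. Under a further condition on the alternatives, this minimum is also the minimum over all tests that are invariant under permutations of the cells (Theorem 2.2).

The closest earlier work is as follows. From exact power computations, Read and Cressie (1988) recommend large $d$ against a "bump" and negative $d$ against a "dip". The rule $d=1+s$ makes this advice quantitative. For fixed $N$, approximations to the power that depend on $d$ were given by Drost et al. (1989) and Taneichi et al. (2002). For growing $N$ and a fixed level, Ivchenko and Mirakhmedov (1992) studied a second order efficiency based on expansions of the power. Gupta and Price (2022) and Kipnis (2023) obtained sharp first order constants. Complete classes of higher order are known for one-parameter models, see Pfanzagl and Wefelmeyer (1978). We know of no earlier deficiency formula or complete class theorem for the present problem.

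Logarithmic large deviation estimates are too coarse for our purpose. So are Edgeworth expansions of a fixed length, since $1/\lambda_n$ may be smaller than any given power of $1/N$. We instead compare the exponentially tilted law of $S_k^f$ directly with a chi-square law.

Section 2 states the results. Section 3 contains the proofs and is followed by concluding remarks.

## 2. Main Results

Below, $c$ and $C$ are positive constants that may change from line to line, and $\Phi,\phi$ are the standard normal distribution function and density. Probabilities under $H_0$ and (1.2) are denoted by $P_0$ and $P_1$. We write $X(\Delta)$ for a chi-square variable with $N-1$ degrees of freedom and non-centrality $\Delta$, and put $X=X(0)$.

We always assume (1.1) and

$$\delta_n^2:=\lambda_n\max_m\varepsilon_m^2\to0,\qquad \nabla_n:=n\varepsilon/\sqrt N\ge c. \tag{2.1}$$

Bounded $\nabla_n$ gives Pitman alternatives, and $\nabla_n\to\infty$ gives the whole intermediate family $\Im_{alt}$ of Mirakhmedov (2022). Put

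$$\theta_n=\lambda_n\varepsilon=\nabla_n/\sqrt N.$$

Then $\theta_n\le\delta_n^2$ and $|s|\le\delta_n\sqrt{\lambda_n}$.

We take $n$ to be the sample size that the usual non-central chi-square approximation prescribes for level $\alpha_n$ and power $\beta_n$. That is, for some $q_n$,

$$P\{X>q_n\}=\alpha_n\le\tfrac12-c,\qquad P\{X(n\varepsilon)>q_n\}=\beta_n\in[c,1-c]. \tag{2.2}$$

The central limit theorem gives $q_n\ge N+c\sqrt N$ and $q_n=N+n\varepsilon+O(\sqrt N)$. Hence

$$q_n-N\asymp N\theta_n,\qquad \log(1/\alpha_n)=O(\nabla_n^2). \tag{2.3}$$

The kernel $f$ and a real number $d$, called its *index*, may depend on $n$. Put $D=1+|d|$ and $J=\log(1/\alpha_n)+40\log n$. We use two conditions.

(a) $D=o(\sqrt{\lambda_n})$, $f(1)=f'(1)=0$, $f''(1)=2$, $f'''(1)=2(d-1)$, and

$$|f^{(4)}(u)|\le CD^2\ \text{ for }|u-1|<c/D,\qquad |f(u)|\le C(u-1)^2(1+u)^C\ \text{ for }u\ge0.$$

(b) $\theta_nB_n\to0$, where $B_n=\sup\{|f(u)|/f_0(u):\ 0<f_0(u)\le4J/\lambda_n\}$.

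Condition (b) prevents a few overloaded cells from determining the size of the test. It can always be secured by changing the kernel away from $1$. For real $d$, let $\hat f_d$ equal $f_d$ on $|u-1|\le1/(2D)$ and continue it by its tangent lines. For $d=1$ this is a Huber kernel, as used by Gupta and Price (2022).

**Lemma 2.1.** Conditions (a) and (b) hold in each of the following cases:

(i) $f=\hat f_d$ with $D=o(\sqrt{\lambda_n})$;

(ii) $f=f_d$ with fixed $d\in(-1,0]$;

(iii) $f=f_d$ with fixed $d>0$, provided $\theta_nR_n^d/\log^{1+d}R_n\to0$, where $R_n=2+(\nabla_n^2+\log n)/\lambda_n$.

The proviso in (iii) holds for every $d$ if $N=O(\sqrt n)$. It holds for $d\le1$ if

$$\varepsilon=o\big((n\lambda_n)^{-1/3}\log^{2/3}(2+N^2/n)\big). \tag{2.4}$$ □

For the chi-square test the order in (2.4) is the right one. Beyond it the null tail is no longer Gaussian even on the logarithmic scale, see Mirakhmedov (2022, Proposition 3.1(B)).

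Now let the sample size $k$ range over $[n/2,2n]$, keeping the same cells and the same alternative. All estimates are uniform in $k$. For $\lambda=k/N$ and $\xi\sim Poi(\lambda)$ set

$$Y=\lambda f(\xi/\lambda),\quad Z=\frac{\xi-\lambda}{\sqrt\lambda},\quad \mu=EY,\quad 2\kappa^2=\operatorname{Var}Y-(EYZ)^2,$$

$$\omega=\omega_0=D^2/\lambda,\qquad \omega_1=D(D+|s|)/\lambda.$$

Note that $\omega\le\omega_1\to0$. We call $y$ an *upper $\beta$-point* of a variable $S$ if $P\{S>y\}\le\beta\le P\{S\ge y\}$. Let $q(\Delta)$ be the upper $\beta_n$-point of $X(\Delta)$, so that $q(n\varepsilon)=q_n$.

**Proposition 2.1.** Under (a) and (b), every upper $\alpha_n$-point of $S_k^f$ under $P_0$ equals

$$N\mu+\kappa(q_n-N)+O(\omega\nabla_n^2).$$ □

**Proposition 2.2.** Under (a) and (b), every upper $\beta_n$-point of $S_k^f$ under $P_1$ equals

$$N\mu+\kappa\big(q(k\varepsilon)-N\big)+k\varepsilon\left[\frac{(d-1)s}{3\lambda_n}-\frac{(d-1)^2}{6\lambda}+o(\omega_1)\right].$$ □

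### 2.1. Deficiency of two $f$-tests

**Definition 2.1.** Let $k_n(f)$ be the least $k\in[n/2,2n]$ for which the $f$-test of exact size $\alpha_n$, randomized at its critical value, has power at least $\beta_n$. The *deficiency* of the $f$-test with respect to the $g$-test is $k_n(f)-k_n(g)$. □

In contrast to Mirakhmedov (2022), the number of cells does not change with $k$, so both tests face the same problem.

**Theorem 2.1.** If $f$ satisfies (a) and (b) with index $d$, then

$$k_n(f)=n+\frac N6\big[(d-1-s)^2-s^2\big]+o\big(ND(D+|s|)\big). \tag{2.5}$$

The same expansion holds for the largest $k\in[n/2,2n]$ at which the power is below $\beta_n$. □

**Corollary 2.1.** Fix $d>-1$. Assume either that $N=O(\sqrt n)$, or that $d\le1$ and (2.4) holds. Then

$$k_n(f_d)-k_n(f_1)=\frac N6(d-1)(d-1-2s)+o\big(N(1+|s|)\big).$$ □

When $s_n$ has a finite limit, again denoted by $s$, we obtain the following table.

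| Test | Limit of deficiency divided by $N$ | Better than chi-square if |
|---|---|---|
| Cressie–Read, $d=2/3$ | $1/54+s/9$ | $s<-1/6$ |
| Log-likelihood ratio | $1/6+s/3$ | $s<-1/2$ |
| Freeman–Tukey | $3/8+s/2$ | $s<-3/4$ |

### 2.2. Deficiency with respect to the best symmetric test

Call a randomized test *symmetric* if it is a permutation invariant function of the frequencies. It need not have the form (1.3), and it may be designed for the given alternative. Let $k_n^*$ be the least sample size at which some symmetric test of level $\alpha_n$ has power at least $\beta_n$.

**Theorem 2.2.** Assume that

$$\delta_n^4+N^{-1/2}=o\big((1+s^2)/\lambda_n\big). \tag{2.6}$$

Then

$$k_n^*=n-\frac{Ns^2}{6}+o\big(N(1+s^2)\big),$$

and the $\hat f_{1+s}$-test attains this sample size up to the remainder. □

**Remark 2.1.** Condition (2.6) holds for two natural classes of alternatives with $\nabla_n\to\infty$.

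(i) *Bounded changes of the expected frequencies:* $\max_m|a_m|=O(1)$. Here $\delta_n^2=O(1/\lambda_n)$, and $\nabla_n\to\infty$ forces $\lambda_n=o(\sqrt N)$.

(ii) *Skew alternatives of bounded shape:* $\max_m\varepsilon_m^2=O(\varepsilon)$ and $|N^{-1}\sum_m\varepsilon_m^3|\ge c\varepsilon^{3/2}$. Here $s^2/\lambda_n\asymp\delta_n^2\asymp\theta_n$, and nothing beyond (1.1) is required of $N$.

**Corollary 2.2.** Let (2.6) hold, and let $f$ satisfy (a) and (b) with index $d=O(1+|s|)$. Then

$$k_n(f)-k_n^*=\frac N6(d-1-s)^2+o\big(N(1+s^2)\big).$$ □

In this sense the tests $\hat f_d$, $d\in\mathbb R$, form a second order complete class, and no value of $d$ is redundant.

For example, let $N^{1/4}\ll\lambda_n\ll N^{1/2}$. Suppose that a third of the cells lose two expected observations each and the others gain one. Then $s=-1$. Up to $o(N)$ observations, the log-likelihood ratio test is the best symmetric test, and it saves $N/6$ observations over the chi-square test. If the signs are reversed, it needs $N/2$ more than the chi-square test.

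## 3. Proofs

After three auxiliary propositions we prove Propositions 2.1 and 2.2, then the theorems, and finally Lemma 2.1. We write $S=S_k^f$.

Put $b_m=\sqrt\lambda\,\varepsilon_m$. Then $\max_m|b_m|=O(\delta_n)$ and

$$\sum b_m=0,\qquad \sum b_m^2=k\varepsilon,\qquad \sum b_m^3=k\varepsilon s\sqrt\lambda/\lambda_n. \tag{3.1}$$

The density of $Poi(kp_m)$ with respect to $Poi(\lambda)$ is $L_{b_m}$, where

$$L_b=(1+b/\sqrt\lambda)^\xi e^{-b\sqrt\lambda}=\sum_{j\ge0}\frac{b^j}{\sqrt{j!}}\,\varphi_j. \tag{3.2}$$

The $\varphi_j$ are the orthonormal Charlier polynomials. In particular $\sqrt{j!}\,\varphi_j$ is monic of degree $j$ in $Z$, $\varphi_1=Z$, and $\sqrt2\varphi_2=Z^2-1-Z/\sqrt\lambda$. Direct computation gives $E|L_b|^4\le C$ for complex $|b|\le1$. Cauchy's formula then gives $\|\varphi_j\|_4\le C\sqrt{j!}$.

By (a), $Y$ and $Z$ have bounded moments of every order. Let

$$I=\lambda f_0(\xi/\lambda)/2,\qquad A=\{I\le J\}.$$

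We have $c\min(Z^2,\sqrt\lambda|Z|)\le I\le Z^2$, and Chernoff's bound gives $P\{I>y\}\le2e^{-y}$. On $A$ we have $|Y|\le2B_nI$. By Hölder's inequality, conditioning on $A$ changes the first and second moments of $(Y,Z)$ by $O(n^{-10})$, under $Poi(\lambda)$ and under each $Poi(kp_m)$.

The frequencies are distributed as independent Poisson variables conditioned on having sum $k$. This event has probability $(2\pi k)^{-1/2}(1+O(1/k))$. Let $\mathcal A$ be the event that every $\eta_m$ satisfies the inequality defining $A$. A union bound gives

$$P_0(\mathcal A^c)=O(\alpha_nn^{-10}),\qquad P_1(\mathcal A^c)=O(n^{-10}). \tag{3.3}$$

Finally, define

$$K(z,w)=\log E[e^{zY+wZ}\mid A],\qquad K_0(z,w)=-\tfrac12\log(1-2z)+\frac{w^2}{2(1-2z)}.$$

**Proposition 3.1.** For complex $z,w$ with $|z|\le1/8$, $|\operatorname{Re}z|\le C\theta_n$ and $|w|\le1$,

$$K(z,w)=K_0(z,w)+e_1(z)w+e_3(z)w^3+O(\omega). \tag{3.4}$$

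The functions $e_1,e_3$ are analytic and $O(\sqrt\omega)$ on $|z|\le1/4$. The derivatives of the remainder up to order three are also $O(\omega)$.

**Proof.** Consider $E[Y^iZ^je^{zY+wZ};A]$ for $i+j\le3$. By (b), $|e^{zY+wZ}|\le Ce^{I/2}$ on $A$, and $Ee^{3I/4}\le C$. By Hölder's inequality and the moment bounds, the event $|Z|>\omega^{-1/6}$ contributes $O(\omega)$.

For a value $Z=u$ with $|u|\le\omega^{-1/6}$, Stirling's and Taylor's formulas give

$$P\{Z=u\}=\frac{\phi(u)}{\sqrt\lambda}\left[1+\frac{u^3-3u}{6\sqrt\lambda}+O\Big(\frac{1+u^6}{\lambda}\Big)\right],\qquad Y=u^2+\frac{d-1}{3\sqrt\lambda}u^3+O(\omega u^4). \tag{3.5}$$

Hence $u$ contributes $\lambda^{-1/2}[\partial_z^i\partial_w^jM(u)+O(\omega e^{-u^2/8})]$, where

$$M(u)=\phi(u)e^{zu^2+wu}\left[1+\frac{u^3-3u+2(d-1)zu^3}{6\sqrt\lambda}\right].$$

The omitted lattice points have $|u|>\omega^{-1/6}$ or $u^2>J$. So the sum of the main terms extends to the whole lattice with error $O(\omega)$. The trapezoidal rule replaces that sum by an integral with error $O(1/\lambda)$.

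The correction term in the bracket is an odd cubic in $u$. Therefore $\int M(u)\,du=e^{K_0}(1+e_1w+e_3w^3)$, with $e_1,e_3$ as stated. Taking logarithms proves (3.4). □

**Proposition 3.2.** For every $c_1>0$ there is $c_2>0$ such that, for large $n$,

$$|Ee^{itY+i\tau Z}|\le1-c_2\quad\text{if }\ |t|\le\lambda,\ \ |\tau|\le\pi\sqrt\lambda,\ \ |t|+|\tau|\ge c_1.$$

**Proof.** Suppose that the modulus tends to one along a subsequence. Write $tY+\tau Z=F(\xi)$. There are constants $\gamma_n$ of modulus one with $e^{iF(\xi)}-\gamma_n\to0$ in probability.

By (3.5), the law of $\xi+j$ is contiguous to that of $\xi$ for integers $j=O(\sqrt\lambda)$. Hence

$$\exp\{i[F(\xi+2j)-2F(\xi+j)+F(\xi)]\}\to1$$

in probability. By (a), the square bracket equals $2tj^2\lambda^{-1}(1+o_P(1))$.

Choose $j=\lfloor(\lambda/\max(1,|t|))^{1/2}\rfloor\ge1$. Then $2|t|j^2/\lambda$ lies between $\min(1,|t|)/2$ and $2$, which forces $t\to0$. Now $tY\to0$ in probability, and the bound $|Ee^{i\tau Z}|\le e^{-2\tau^2/\pi^2}$ forces $\tau\to0$. This contradicts $|t|+|\tau|\ge c_1$. □

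Let $Q_{\theta,w}$ have density $e^{\theta Y+wZ-K(\theta,w)}$ with respect to the law of $\xi$ given $A$. Under a measure $Q$, let $\xi_m\sim Q_{\theta,w_m}$ be independent. Let $V$ and $W$ be the sums of the corresponding values of $Y$ and $Z$. We need two cases.

*Case 0:* $0\le\theta\le C\theta_n$, $w_m\equiv\nu$, and $\Delta=0$.

*Case 1:* $\theta=0$, $w_m=\sqrt\lambda\log(1+\varepsilon_m)+\nu$, and $\Delta=k\varepsilon$.

In both cases $\nu$ is chosen so that $E_QW=0$. Since $K_{ww}=1+o(1)$ for real arguments, such a $\nu$ exists. It is $O(\sqrt\omega)$ in Case 0 and $O(n^{-10})$ in Case 1. With moments taken under $Q$, put

$$v^2=\frac{\operatorname{Var}W}{N},\qquad r=\frac{\operatorname{Cov}(V,W)}{\operatorname{Var}W},\qquad \gamma^2=\frac{\operatorname{Var}(V-rW)}{2N+4\Delta}.$$

**Proposition 3.3.** In Case $i$, $i=0,1$,

$$\sup_y\left|Q\Big\{\frac{V-E_QV}{\gamma}\le y\ \Big|\ W=0\Big\}-P\{X(\Delta)-N-\Delta\le y\}\right|=O\Big(\frac{\omega_i}{\sqrt N}\Big),$$

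and $Q\{W=0\}=(2\pi kv^2)^{-1/2}\big(1+O(\omega_i/\sqrt N)\big)$.

**Proof.** Let a bar denote an average over $m$. In Case 1,

$$w_m=b_m-b_m^2/(2\sqrt\lambda)+O(|b_m|^3/\lambda+n^{-10}).$$

So (3.1) gives

$$\overline w=o(\sqrt\omega),\qquad \overline{w^2}=\Delta/N+o(\omega_1),\qquad \sqrt\omega\,\overline{w^3}=o(\omega_1). \tag{3.6}$$

In Case 0 the same relations hold with $O$ for $o$ and $\omega_0$ for $\omega_1$. Put $\bar K(z,w)=N^{-1}\sum_mK(z,w_m+w)$. Averaging (3.4) yields

$$\bar K(z,w)=K_0(z,w)+\frac{\Delta/N}{2(1-2z)}+\tilde e_1(z)w+e_3(z)w^3+O(\omega_i). \tag{3.7}$$

This holds with three derivatives, and $\tilde e_1$ is analytic and $O(\sqrt\omega)$. As $\theta\Delta=0$, it follows that

$$\gamma=\frac1{1-2\theta}+O(\omega_i),\qquad v^2=\frac1{1-2\theta}+O(\omega_i),\qquad r=O(\sqrt{\omega_i}). \tag{3.8}$$

Let $\chi(t,\tau)$ be the characteristic function of $\big((V-E_QV-rW)/\gamma,\ W/v\big)$. We compare this pair with

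$$\Big(\sum(G_m+b_m)^2-N-\Delta,\ \sum G_m\Big),$$

where the $G_m$ are independent standard normal variables, and $b_m$ is replaced by $0$ in Case 0. The two pairs have the same first and second moments. The second has characteristic function $e^{N\Psi_*}$, where

$$\Psi_*(t,\tau)=K_0(it,i\tau)-it-\frac{2\Delta t^2}{N(1-2it)}$$

is even in $\tau$.

On the square $|t|,|\tau|\le1/20$ write $\chi=e^{N(\Psi_*+R)}$. Split $R=R_1+R_2$ into its odd and even parts in $\tau$. We substitute $z=\theta+it/\gamma$ and $w=i\tau/v-irt/\gamma$ in (3.7), and use (3.8) together with the identity

$$K_0\big(\theta+(1-2\theta)z,\ \sqrt{1-2\theta}\,w\big)=K_0(\theta,0)+K_0(z,w).$$

The shift $-irt/\gamma$ adds to $K_0$ a term of order $r$ that is linear in $\tau$. Its other effects are $O(\omega_i)$. Thus the third derivatives of $R_1$ are $O(\sqrt{\omega_i})$, and those of $R_2$ are $O(\omega_i)$. Since the moments match, $R_1$ and $R_2$ vanish at the origin together with their first and second derivatives.

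Put $\rho^2=t^2+\tau^2$. On the square, $\operatorname{Re}\Psi_*\le-c\rho^2$ and $|\partial_t\Psi_*|\le C\rho$. Hence the function

$$\mathcal E=\chi-e^{N\Psi_*}(1+NR_1)=e^{N\Psi_*}(e^{NR}-1-NR+NR_2)$$

satisfies

$$|\mathcal E|+N^{-1/2}|\partial_t\mathcal E|\le C\omega_iN^{-1/2}e^{-cN\rho^2}. \tag{3.9}$$

The term $e^{N\Psi_*}NR_1$ is odd in $\tau$, so it integrates to zero.

By Scheffé's lemma, the total variation distance between $Q_{\theta,w_m}$ and $Poi(\lambda)$ tends to zero uniformly in $m$. Consider points outside the square with $|t|\le\lambda/2$ and $|\tau|\le\pi v\sqrt\lambda$. There Proposition 3.2 and periodicity in $\tau$ give $|\chi|+|\partial_t\chi|\le CNe^{-cN}$. The corresponding integrals of $e^{N\Psi_*}$ and of its $t$-derivative are also exponentially small. By (1.1), all these terms are smaller than any power of $1/n$.

Fourier inversion in $\tau$, as in Bartlett (1938), gives

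$$g(t):=\sqrt{\frac N{2\pi}}\int_{|\tau|\le\pi v\sqrt\lambda}\chi\,d\tau=\sqrt{2\pi kv^2}\;E_Q\big[e^{it(V-E_QV)/\gamma};\,W=0\big].$$

Likewise $g_*(t)=\sqrt{N/2\pi}\int_{\mathbb R}e^{N\Psi_*}d\tau$ is the characteristic function of $X(\Delta)-N-\Delta$.

By (3.9), $g(0)=1+O(\omega_i/\sqrt N)$, which is the second assertion. Since $g_*'=O(\sqrt N)$, (3.9) also gives

$$\left|\frac{g(t)}{g(0)}-g_*(t)\right|\le C\min\Big(\omega_i|t|,\ \frac{\omega_i}{\sqrt N}e^{-cNt^2}+e^{-cN}\Big),\qquad |t|\le\lambda/2.$$

The density of $X(\Delta)$ is $O(N^{-1/2})$, and $1/\lambda\le\omega_i$. Esseen's smoothing inequality with cut-off $\lambda/2$ completes the proof. □

**Proof of Proposition 2.1.** In Case 0 write $\nu=\nu(\theta)$ and $\Lambda(\theta)=K(\theta,\nu(\theta))$. Since $K_w(\theta,\nu(\theta))=0$, we have $E_QV=N\Lambda'$, $2\gamma^2=\Lambda''$ and

$$\Lambda'''=K_{zzz}+3K_{zzw}\nu'+3K_{zww}\nu'^2+K_{www}\nu'^3,\qquad (v^2)'=K_{zww}+K_{www}\nu'.$$

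By (3.4), the quantities $\nu$, $\nu'=-K_{zw}/K_{ww}$, $K_{zzw}$ and $K_{www}$ are all $O(\sqrt\omega)$. Hence

$$\Lambda'''=8(1-2\theta)^{-3}+O(\omega),\qquad (v^2)'=2(1-2\theta)^{-2}+O(\omega).$$

At $\theta=0$ the values of $\Lambda,\Lambda',\Lambda'',v^2$ are $0,\mu,2\kappa^2,1$, up to $O(n^{-10})$. Also $\kappa=1+O(\omega)$. Put

$$\Lambda_*(\theta)=(\mu-\kappa)\theta-\tfrac12\log(1-2\kappa\theta).$$

Integration gives, for $\theta\asymp\theta_n$ and $j=0,1,2$,

$$\Lambda^{(j)}-\Lambda_*^{(j)}=O(\omega\theta^{3-j}),\qquad v^2=(1-2\kappa\theta)^{-1}+O(\omega\theta). \tag{3.10}$$

Let $H(a)=E[e^{-a(X-N)};X>N]$. The density of $X$ is at most $C/\sqrt N$, and it is at least $c/\sqrt N$ on $[N,N+\sqrt N]$. Thus for $a\ge c/\sqrt N$,

$$H(a)\asymp\frac1{a\sqrt N},\qquad |aH'(a)|\le CH(a). \tag{3.11}$$

The function $e^{-ay}1\{y>0\}$ has total variation $2$. A change of measure, Proposition 3.3 and (3.11) therefore give

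$$P_0\{S>N\Lambda'(\theta),\,\mathcal A\}=e^{N(\Lambda-\theta\Lambda')}\,v^{-1}H\big(\theta\sqrt{\Lambda''/2}\big)\big(1+O(\omega\theta)\big).$$

With $x(\theta)=N/(1-2\kappa\theta)$, tilting the law of $X$ gives the exact identity

$$P\{X>x(\theta)\}=e^{N(\Lambda_*-\theta\Lambda_*')}\,(1-2\kappa\theta)^{1/2}H\big(\theta\sqrt{\Lambda_*''/2}\big).$$

We compare the two formulas by (3.10) and (3.11), using $N\theta^2\ge c$. This yields

$$\log P_0\{S>N\Lambda'(\theta),\,\mathcal A\}=\log P\{X>x(\theta)\}+O(\omega\nabla_n^2\theta_n). \tag{3.12}$$

Moreover, by (3.10),

$$N\Lambda'(\theta)=N\mu+\kappa(x(\theta)-N)+O(\omega\nabla_n^2). \tag{3.13}$$

Choose $\theta_\pm$ so that $x(\theta_\pm)=q_n\pm C_1\omega\nabla_n^2$. Since $\omega\nabla_n^2=o(N\theta_n)$, (2.3) gives $\theta_\pm\asymp\theta_n$ for large $n$, with constants independent of $C_1$.

The density of $X$ is log-concave, so its hazard rate at $x$ is at least $(x-N+3)/(2x)$. This is at least $c\theta_n$ between $x(\theta_-)$ and $x(\theta_+)$. For large $C_1$, (3.12) and (3.3) now give

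$$P_0\{S>N\Lambda'(\theta_+)\}<\alpha_n<P_0\{S>N\Lambda'(\theta_-)\}.$$

The proposition follows from (3.13). □

**Proof of Proposition 2.2.** Under $P_1$, the law of $S$ given $\mathcal A$ is the law of $V$ given $W=0$ in Case 1. The density of $X(\Delta)$ near $q(\Delta)$ has order $N^{-1/2}$. By (3.3) and Proposition 3.3, every upper $\beta_n$-point of $S$ equals

$$E_QV+\gamma\big(q(\Delta)-N-\Delta\big)+O(\omega_1). \tag{3.14}$$

We first evaluate $\gamma$. By (3.4), (3.6) and $\max_m|w_m|\to0$, at the origin we have

$$\bar K_{zz}=K_{zz}+4\Delta/N+o(\omega_1),\qquad \bar K_{zw}=K_{zw}+o(\sqrt\omega),\qquad K_{zw}=O(\sqrt\omega).$$

Also $\bar K_{ww}=1+O(n^{-10})$. Hence

$$\gamma^2=\frac{2\kappa^2+4\Delta/N}{2+4\Delta/N}+o(\omega_1).$$

Since $\kappa=1+O(\omega)$ and $\Delta/N\to0$, we get $\gamma=\kappa+o(\omega_1)$. Also $q(\Delta)-N-\Delta=O(\sqrt N)=O(\Delta)$. So replacing $\gamma$ by $\kappa$ in (3.14) costs $o(\omega_1\Delta)$.

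Next we evaluate the mean. By (3.5) and the moment bounds,

$$\Big\|Y-Z^2-\frac{d-1}{3\sqrt\lambda}Z^3\Big\|_2=O(\omega).$$

The coefficients $y_j=EY\varphi_j$ therefore satisfy

$$y_2=\sqrt2+O(\omega),\qquad y_3=\frac{\sqrt6\,(d-1)}{3\sqrt\lambda}+O(\omega),\qquad \sum_{j\ge4}y_j^2=O(\omega^2).$$

Parseval's identity $2\kappa^2=\sum_{j\ge2}y_j^2$ gives

$$\frac{y_2}{\sqrt2}=\kappa-\frac{(d-1)^2}{6\lambda}+o(\omega).$$

For fixed $d$ this is the expansion in Lemma 2.3 of Mirakhmedov (2022). Finally, by (3.1) and (3.2),

$$E_QV=N\mu+\sum_{j\ge2}\frac{y_j}{\sqrt{j!}}\sum_mb_m^j+O(n^{-9})=N\mu+\Delta\left[\kappa-\frac{(d-1)^2}{6\lambda}+\frac{(d-1)s}{3\lambda_n}+o(\omega)\right].$$

Substitution in (3.14) completes the proof. □

**Proof of Theorem 2.1.** The $\Delta$-derivative of $P\{X(\Delta)>x\}$ is the non-central chi-square density with $N+1$ degrees of freedom. So $q'(\Delta)$ is the ratio, at $q(\Delta)$, of the densities with $N+1$ and $N-1$ degrees of freedom. By the local limit theorem, $q'(\Delta)\to1$ uniformly for $\Delta\le2n\varepsilon$. Hence

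$$q(k\varepsilon)-q_n=(k-n)\varepsilon(1+o(1)).$$

We subtract the expression in Proposition 2.1 from that in Proposition 2.2. Note that $\omega\nabla_n^2=\omega\theta_nn\varepsilon=o(\omega_1n\varepsilon)$ and $(d-1)s/\lambda_n\to0$. Thus every upper $\beta_n$-point under $P_1$ exceeds the critical value by

$$\varepsilon\left[(k-n)(1+o(1))-\frac N6(d-1)(d-1-2s)+o(n\omega_1)\right].$$

The power exceeds $\beta_n$ if all these differences are positive. It is below $\beta_n$ if they are all negative. The middle term in the bracket is $O(n\omega_1)$, and $n\omega_1\asymp ND(D+|s|)=o(n)$. Both assertions follow. □

For the lower bound we use the following result of Han and Niles-Weed (2024, Corollary 1.4(1)), stated there in terms of mutual information. Let $\Pi_1,\dots,\Pi_N$ be probability measures with average $\bar\Pi$. Let $\mathbb P$ be the average of $\bigotimes_m\Pi_{\pi(m)}$ over all permutations $\pi$. Then the Kullback–Leibler divergence satisfies

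$$\mathrm{KL}\big(\mathbb P\,\|\,\bar\Pi^{\otimes N}\big)\le10\sum_{j=2}^N\Big(\frac1N\sum_m\chi^2(\Pi_m\|\bar\Pi)\Big)^j. \tag{3.15}$$

We also need a triangular array form of an expansion due to Strassen (1962). Define $u$ by $1-\Phi(u)=\beta_n$, and put

$$\Gamma(a)=\log\int_u^\infty e^{-ay}\phi(y)\,dy=\frac{a^2}2+\log\big(1-\Phi(u+a)\big).$$

The derivative $\Gamma'$ is bounded on $a\ge0$.

**Proposition 3.4.** Consider $M\sim N$ independent observations from one of two equivalent laws. Suppose that, under the alternative, the log-likelihood ratio $\ell$ of one observation has mean $\mathsf m$, variance $\sigma^2\asymp\theta_n^2$, and $E|\ell|^3=O(\theta_n^3)$. Then the size $\alpha$ of a Neyman–Pearson test with power $\beta_n+O(\theta_n)$ satisfies

$$\log\alpha=-M\mathsf m+\Gamma(\sigma\sqrt M)+O(\nabla_n\theta_n).$$

**Proof.** Put $a=\sigma\sqrt M\asymp\nabla_n$. The test rejects when $(\sum\ell-M\mathsf m)/a$ exceeds a threshold $u'$. By the Berry–Esseen theorem $u'=u+O(\theta_n)$, and a change of measure gives

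$$\alpha=e^{-M\mathsf m}\left[\int_{u'}^\infty e^{-ay}\phi(y)\,dy+O\big(e^{-au'}N^{-1/2}\big)\right].$$

The integral has order $e^{-au'}/a$, so the relative error is $O(\theta_n)$. Replacing $u'$ by $u$ changes its logarithm by $O(a\theta_n)$. □

**Proof of Theorem 2.2.** The upper bound follows from Theorem 2.1 and Lemma 2.1(i) with $d=1+s$.

For the lower bound put $\omega_*=(1+s^2)/\lambda_n\to0$, and define

$$\mathsf m_0(t)=\tfrac12\big(t-\log(1+t)\big),\qquad F(t)=-N\mathsf m_0(t)+\Gamma\big(t\sqrt{N/2}\big).$$

We first express $\alpha_n$ through $F$. Test $\mathcal N(0,1)$ against $\mathcal N(0,1+\theta_n)$ with $N-1$ observations, rejecting when the sum of squares exceeds $q_n$. This Neyman–Pearson test has size $\alpha_n$. Its power is $\beta_n+O(\theta_n)$, by the Berry–Esseen theorem applied to $(1+\theta_n)X$ and to $X(N\theta_n)$. Here $\mathsf m=\mathsf m_0(\theta_n)$ and $\sigma^2=\theta_n^2/2$. By (2.6), $\nabla_n\theta_n=o(\nabla_n^2\omega_*)$. So Proposition 3.4 gives

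$$\log\alpha_n=F(\theta_n)+o(\nabla_n^2\omega_*). \tag{3.16}$$

The normal hazard rate at $u+a$ is at least $c(1+a)$. Hence

$$F'(t)\le-cN\theta_n\quad\text{for }\theta_n/2\le t\le\theta_n. \tag{3.17}$$

Fix $\zeta>0$. Suppose that, along a subsequence, a symmetric test of level $\alpha_n$ and power at least $\beta_n$ uses

$$k\le n\big(1-s^2/(6\lambda_n)-2\zeta\omega_*\big)$$

observations. Take a Poisson number of observations with mean

$$l=n\big(1-s^2/(6\lambda_n)-\zeta\omega_*\big).$$

Apply the test to the first $k$ of them, and accept $H_0$ if there are fewer. By Chebyshev's inequality, the latter event has probability $O(1/(n\omega_*^2))=O(N^{-1/2})$. Conditioning on the cell counts yields a symmetric test based on independent counts with laws $\Pi_m=Poi(lp_m)$. It has level $\alpha_n$, and by symmetry its power against $\mathbb P$ is at least $\beta_n-O(N^{-1/2})$.

From now on $\lambda=l/N$, and (3.1), (3.2) are used with $l$ in place of $k$. Let $1+U=N^{-1}\sum_mL_{b_m}$ be the density of $\bar\Pi$ with respect to $Poi(\lambda)$. The inequality of arithmetic and geometric means gives $1+U\ge e^{-\varepsilon\xi}$. Therefore

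$$1+\chi^2(\Pi_m\|\bar\Pi)\le EL_{b_m}^2e^{\varepsilon\xi}=\exp\big\{\lambda[(1+\varepsilon_m)^2e^\varepsilon-1-2\varepsilon_m]\big\}=1+O(b_m^2+\theta_n).$$

By (3.15) and Pinsker's inequality, the total variation distance between $\mathbb P$ and $\bar\Pi^{\otimes N}$ is $O(\theta_n)$. So our test has power at least $\beta_n-C\theta_n$ against $\bar\Pi^{\otimes N}$.

Put $t=\lambda\varepsilon$ and $\vartheta=t\big(1+s^2/(6\lambda_n)\big)$. By (3.1) and (3.2),

$$U=\frac t{\sqrt2}\varphi_2+\frac{ts\sqrt\lambda}{\sqrt6\,\lambda_n}\varphi_3+U',\qquad \|U'\|_4=O(t\delta_n^2),$$

where $U'$ is orthogonal to $\varphi_0,\dots,\varphi_3$. By (2.6), $\theta_n\le\delta_n^2=o(\sqrt{\omega_*})$. Also $E(\varphi_2/\sqrt2)^3=1+O(\lambda^{-1/2})$. Consequently

$$EU^2=\tfrac12\vartheta^2\big(1+o(\omega_*)\big),\qquad EU^3=\vartheta^3\big(1+O(\sqrt{\omega_*})\big),\qquad EU^4=O(\vartheta^4).$$

For all $x>-1$ we have

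$$(1+x)\log(1+x)=x+\frac{x^2}2-\frac{x^3}6+O(x^4),$$

$$(1+x)\log^2(1+x)=x^2+O(|x|^3),\qquad (1+x)|\log(1+x)|^3\le C|x|^3.$$

Thus under $\bar\Pi$ the variable $\ell=\log(1+U)$ has third absolute moment $O(\theta_n^3)$, and

$$\mathsf m=\mathsf m_0(\vartheta)+o(\theta_n^2\omega_*),\qquad \sigma^2=\tfrac12\vartheta^2\big(1+o(\omega_*)+O(\theta_n)\big).$$

The Neyman–Pearson lemma and Proposition 3.4 give

$$\log\alpha_n\ge F(\vartheta)+o(\nabla_n^2\omega_*).$$

But $\vartheta\sim\theta_n$ and $\vartheta\le\theta_n(1-\zeta\omega_*)$. By (3.17), $F(\vartheta)\ge F(\theta_n)+c\zeta\nabla_n^2\omega_*$, which contradicts (3.16). Since $\zeta$ is arbitrary and $n\omega_*=N(1+s^2)$, the theorem follows. □

**Proof of Lemma 2.1.** Condition (a) follows from $f_d''(u)=2u^{d-1}$, the bound $u^{d-3}\le C$ on $|u-1|\le1/(2D)$, and the explicit form of the kernels. In cases (i) and (ii), $|f|\le Cf_0$ on $[0,\infty)$, so $B_n=O(1)$.

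Let $d>0$. By (2.3), $f_0(u)\le4J/\lambda_n$ implies $u\le CR_n/\log R_n$. Since $f_d(u)/f_0(u)\le C(2+u)^d/\log(2+u)$, we get

$$B_n\le CR_n^d/\log^{1+d}R_n.$$

This proves (iii). If $N=O(\sqrt n)$, then $\nabla_n^2+\log n=o(N)=o(\lambda_n)$, so $R_n$ is bounded.

Under (2.4) it suffices to treat $d=1$. Write $\varepsilon=x(n\lambda_n)^{-1/3}$. Then

$$\frac{\theta_nR_n}{\log^2R_n}\le C\theta_n+C\varepsilon\log n+\frac{x^3}{\log^2\big(2+x^2(N^2/n)^{1/3}\big)}.$$

The first two terms tend to zero. The last tends to zero along subsequences with $x\to0$, and by (2.4) also along subsequences with $x\ge c$. □

## Conclusion

In the dense model, power divergence tests with relative efficiency one differ by an explicit number of observations per cell. This number has two parts. The part $(d-1)^2/6$ comes from the imperfect correlation with the chi-square statistic and is always a loss. The part $-(d-1)s/3$ comes from the skewness of the alternative and can have either sign. The same formula holds in the Pitman and the intermediate settings. Under (2.6), the balance $d=1+s$ is optimal among all symmetric tests. In particular, the chi-square index $d=1$ is optimal to this order exactly when $s_n\to0$.

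Three problems remain unsolved here:

- When (2.6) fails, Theorem 2.1 still applies, but the fourth Charlier component of $U$ may matter, and we have not determined $k_n^*$.
- We do not know how much of the saving $Ns^2/6$ is retained when $d$ is chosen from the data.
- Ties in efficiency also occur in the very sparse model $\lambda_n\to0$, which our chi-square approximation does not cover.

## References

1. Bartlett M.S. (1938). The characteristic function of a conditional statistic. *J. London Math. Soc.* 13, 62–67.
2. Cressie N., Read T.R.C. (1984). Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. B* 46, 440–464.
3. Drost F.C., Kallenberg W.C.M., Moore D.S., Oosterhoff J. (1989). Power approximations to multinomial tests of fit. *J. Amer. Statist. Assoc.* 84, 130–141.
4. Gupta S., Price E. (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.
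5. Han Y., Niles-Weed J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.
6. Hodges J.L., Lehmann E.L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.
7. Ivchenko G.I., Mirakhmedov S.A. (1992). On limit theorems for decomposable statistics and efficiency of the corresponding statistical tests. *Discrete Math. Appl.* 2, 547–562.
8. Kipnis A. (2023). The minimax risk in testing uniformity over large alphabets under missing-ball alternatives. arXiv:2305.18111.
9. Mirakhmedov S.M. (2022). On the intermediate asymptotic efficiency of goodness-of-fit tests in multinomial distributions. *ESAIM: Probab. Stat.* 26, 473–494. Numbering as in arXiv:2208.11545.
10. Pfanzagl J., Wefelmeyer W. (1978). An asymptotically complete class of tests. *Z. Wahrsch. Verw. Gebiete* 45, 49–72.
11. Quine M.P., Robinson J. (1985). Efficiencies of chi-square and likelihood ratio goodness-of-fit tests. *Ann. Statist.* 13, 727–742.
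12. Read T.R.C., Cressie N. (1988). *Goodness-of-Fit Statistics for Discrete Multivariate Data.* Springer, New York.
13. Strassen V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*, 689–723.
14. Taneichi N., Sekiya Y., Suzukawa A. (2002). Asymptotic approximations for the distributions of the multinomial goodness-of-fit statistics under local alternatives. *J. Multivariate Anal.* 81, 335–359.
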